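# Faster Algorithms for Alternating Refinement Relations with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating simulation and fair alternating simulation are refinement relations between systems whose steps are chosen jointly by two agents. The fastest known algorithms inspect every edge of a product game, and in the fair case they do so repeatedly. We show that much of this work can be avoided. Consider two alternating transition systems with $n$ states, $a$ actions for the first agent and $b\le n$ actions for the second. We give three deterministic algorithms. (1) Fair alternating simulation with Büchi fairness can be computed in time $O(n^4a^2\log(1+b))$. Chatterjee, Chaubal and Kamath proved $O(n^4a^4b)$, and known results on parity games give $O(n^4a^2b)$. (2) Using fast matrix multiplication, alternating simulation can be computed in time $O((n^{2.686}a^2+n^3a^{1.543})\log n)$. This is polynomially faster than the known $O(n^2a^2b)$ when, for example, $b=n$ and $a=n^{\Omega(1)}$. (3) With $m=nab$, alternating simulation can be computed in time $O(m^2\log m)$ and space $O(n^2+m)$.

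## 1 Introduction

**Simulation and its extensions.** A specification simulates an implementation if it can match the implementation step by step [18]. For transition systems with $n$ states and transition relation $R$, simulation can be computed in time $O(n|R|)$ [14]. We study two extensions, one for interacting components and one for liveness.

**Alternating simulation.** In an alternating transition system (ATS), two agents choose actions that together determine the next state. Alternating simulation [3] expresses that the first agent is at least as powerful in one system as in another. Each agent may stand for a coalition of components, so its action set can be large.

In this introduction both systems have $n$ states, and the agents have $a$ and $b$ actions. We assume $b\le n$, since an action of the first agent has at most $n$ outcomes. Chatterjee, Chaubal and Kamath [7] compute alternating simulation in time $O(n^2a^2b)$, which is the size of their product game. Their iterative algorithm has the same running time and uses space $O(n^2a^2)$. Cairo and Rizzi [6] use fast matrix multiplication to compute ordinary simulation on acyclic systems, and to verify it on cyclic ones.

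**Fair simulation.** Fair simulation [15] requires that fair runs be matched by fair runs. For Büchi fairness it can be computed in time $O(n^3|R|)$ [12, 7]. Fair alternating simulation was introduced in [7], with an $O(n^4a^4b)$ algorithm that solves a parity game with three priorities.

Only $O(n^2)$ vertices of that game have odd priority. Jurdziński's algorithm [16], analysed as in [12], therefore solves it in time $O(n^4a^2b)$. This is the best bound that we can derive from earlier work, and we use it as the baseline. The $O(|V|^{5/2})$ algorithm of [8] does not improve it, because the game can have $\Theta(n^2a^2)$ vertices. The recent polynomial bounds for general parity games have much larger exponents (see [9]).

**Our contributions.** All our algorithms are deterministic.

1. *Fair alternating simulation.* Our main result is an $O(n^4a^2\log(1+b))$ algorithm for Büchi fairness (Theorem 3). The dependence on the second agent drops from linear to logarithmic. For $a=b=n$ the time is $O(n^6\log n)$, against $O(n^9)$ in [7] and $O(n^7)$ for the baseline. For turn-based systems, and hence for fair simulation, the algorithm takes time $O(n^4\log(2|R|/n))$.

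2. *Alternating simulation through matrix multiplication.* We obtain time $O((n^{2.686}a^2+n^3a^{1.543})\log n)$, with no acyclicity assumption (Theorem 4). For $a=b=n$ the exponent drops from $5$ to $4.686$.

3. *Alternating simulation in linear space.* With $m=nab$, we obtain time $O(m^2\log m)$ and space $O(n^2+m)$, which is the size of the input and the output (Theorem 5). For bounded $b$ the time is within a logarithmic factor of the bound in [7].

The two general time bounds improve on the best earlier ones only when $b$ is large. We obtain no speed-up for systems of bounded degree.

The main algorithm adapts two known ideas. Bender, Fineman, Gilbert and Tarjan [4] maintain a topological numbering by counting nearby neighbours at every scale. Jurdziński and Lazić [17] encode progress measures in balanced binary trees. The difficulty here is that the game is large: a bound quadratic in its number of vertices would give only $n^4a^4$. We weight the vertices so that $O(n^2)$ measure values suffice, and we charge the choices of the second agent to distinct pairs of states. The other two algorithms use support pointers as in [5], buffered matrix updates as in [10], and interleaved searches in the spirit of [13].

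## 2 Definitions

This section fixes the notation and states the earlier results that we use or improve. We work on a word RAM with words of logarithmic length, and we measure space in words. Logarithms are to base two.

**Definition 1 (Alternating transition systems).** An ATS is a tuple $K=\langle\Sigma,W,\widehat w,A_1,A_2,P_1,P_2,L,\delta\rangle$. It has a finite set $W$ of states, an initial state $\widehat w$, and a labeling $L:W\to\Sigma$. Agent $i$ has a finite action set $A_i$, of which a non-empty subset $P_i(w)$ is available at $w$. The transition function is $\delta:W\times A_1\times A_2\to W$. A *fair ATS* also has a set $F\subseteq W$, and a run is *fair* if it visits $F$ infinitely often.

We write $n=|W|$, $a=|A_1|$, $b=|A_2|$ and $m=nab$, and we no longer assume $b\le n$. Primed symbols refer to a second system $K'$.

An ATS is *turn-based* if at every state some agent has only one available action. Such a system is given by its transition graph $(W,R)$ and the agent who chooses at each state. A *transition system* (TS) is the case $b=1$.

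**Successor sets.** Let
$$\mathsf{Succ}(w)=\bigl\{\{\delta(w,\alpha,\beta):\beta\in P_2(w)\}\;:\;\alpha\in P_1(w)\bigr\},\qquad \mathsf{Succ}(K)=\bigcup_{w\in W}\mathsf{Succ}(w),$$
and $N=|\mathsf{Succ}(K)|\le na$. One bucket sort turns all successor sets into sorted lists without repetitions. A lexicographic sort of these lists [1] then identifies the equal ones. So in time $O(m)$ we can number the sets and build adjacency lists, in both directions, for the relations $T\in\mathsf{Succ}(w)$ and $r\in T$.

A *round* from a pair $(w,w')$ has four moves:

1. player 1 picks $T\in\mathsf{Succ}(w)$;
2. player 2 picks $T'\in\mathsf{Succ}(w')$;
3. player 1 picks $r'\in T'$;
4. player 2 picks $r\in T$.

The next round starts from $(r,r')$. In [7] the four moves are actions. An action matters only through the set or state that it selects, so the two formulations are equivalent.

**Definition 2 (Alternating simulation).** A relation $S\subseteq W\times W'$ is an alternating simulation if every $(w,w')\in S$ satisfies $L(w)=L'(w')$ and
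$$\forall T\in\mathsf{Succ}(w)\ \exists T'\in\mathsf{Succ}(w')\ \forall r'\in T'\ \exists r\in T:\ (r,r')\in S. \tag{1}$$
The largest such relation is denoted $\preceq_{\mathsf{altsim}}$.

**Definition 3 (Fair alternating simulation).** A relation $S\subseteq W\times W'$ is a fair alternating simulation if for every $(w,w')\in S$ we have $L(w)=L'(w')$, and player 2 has a strategy from $(w,w')$ with the following property. Whenever the resulting run of $K$ is fair, the run of $K'$ is fair and all visited pairs belong to $S$. The largest such relation is denoted $\preceq_{\mathsf{fairalt}}$.

This is the strong variant of [7], where the weak variant is shown to give the same largest relation. On TSs it is fair simulation.

**Theorem 1 ([7]).** *The relation $\preceq_{\mathsf{fairalt}}$ can be computed in time $O((nn')^2a^2a'(a'b'+b))$. The relation $\preceq_{\mathsf{altsim}}$ can be computed in time $O(nn'a(a'b'+b)+n^2a+n'^2a')$ and space $O(nn'aa'+n^2a+n'^2a')$.*

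**Games and progress measures.** A game is a finite directed graph $(V,E)$ without dead ends. Each vertex $t$ belongs to player 1 or player 2, who chooses its outgoing edge, and has a priority in $\{0,1,2\}$. Player 2 wins a play if the least priority seen infinitely often is even. Let $\mathsf{Win}$ be the set of vertices from which she has a winning strategy.

Fix an integer $M\ge2$. Put $f_t(M)=M$. For $\ell<M$, let $f_t(\ell)$ be $1$, $\ell+1$ or $\ell$ according as $t$ has priority $0$, $1$ or $2$. Each $f_t$ is monotone. A *progress measure* is a map $\rho:V\to\{1,\dots,M\}$ such that
$$\rho(t)\ge\max_{(t,s)\in E}f_t(\rho(s))\ \text{ at player 1 vertices},\qquad \rho(t)\ge\min_{(t,s)\in E}f_t(\rho(s))\ \text{ at player 2 vertices}.$$

**Theorem 2 ([11, 16]).** *Consider a game with $k$ vertices of priority 1.*

1. *Player 2 has a memoryless strategy that wins from all of $\mathsf{Win}$, and player 1 has one that wins from all other vertices.*
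2. *If $\rho$ is a progress measure and $\rho(t)<M$, then $t\in\mathsf{Win}$.*
3. *There is a pointwise least progress measure $\mu$, and it satisfies all the conditions with equality. If $M\ge k+2$, then $\mu(t)<M$ exactly when $t\in\mathsf{Win}$.*

## 3 Fair Alternating Simulation

We first reduce the problem to a game, essentially as in [7]. We then show that this game has a progress measure whose values are evenly spread. The algorithm uses the existence of that measure to skip edge inspections.

**Game construction.** For a set $B\subseteq W\times W'$ of forbidden pairs, the game $G(B)$ has the following vertices and edges. Here $w\in W$, $w',r'\in W'$, $T\in\mathsf{Succ}(K)$ and $T'\in\mathsf{Succ}(K')$.

| Vertex | Player | Successors | Edge class |
|---|---|---|---|
| $x(w,w')$ | 1 | itself if $(w,w')\in B$, otherwise $v(w,w')$ | $E_0$ |
| $v(w,w')$ | 1 | $u(T,w')$ for $T\in\mathsf{Succ}(w)$ | $E_1$ |
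| $u(T,w')$ | 2 | $z(T,T')$ for $T'\in\mathsf{Succ}(w')$ | $E_2$ |
| $z(T,T')$ | 1 | $y(T,r')$ for $r'\in T'$ | $E_3$ |
| $y(T,r')$ | 2 | $x(r,r')$ for $r\in T$ | $E_4$ |

We call $x(w,w')$ a *pair vertex*. It has priority 1 if $(w,w')\in B$. Otherwise it has priority 0 if $w'\in F'$, and priority 1 if $w\in F$ and $w'\notin F'$. All remaining vertices have priority 2. Given the successor sets, the game can be built in time linear in its size.

Call $w\in W$ *live* if Agent 1 can force a fair run of $K$ from $w$, where in each step Agent 1 picks a successor set and Agent 2 picks an element of it. By Theorem 2, Agent 2 can force an unfair run from every other state.

**Proposition 1.** *Let $B=\{(w,w'): w\text{ is live and }L(w)\ne L'(w')\}$. Then $\preceq_{\mathsf{fairalt}}$ equals*
$$S=\{(w,w'):L(w)=L'(w')\text{ and }x(w,w')\in\mathsf{Win}\text{ in }G(B)\}.$$

*Proof.* We show the two inclusions.

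1. *($\preceq_{\mathsf{fairalt}}\ \subseteq S$.)* Take a pair in $\preceq_{\mathsf{fairalt}}$ and its strategy from Definition 3. Suppose that a play consistent with the strategy reaches $B$. Player 1 can continue so that the run of $K$ is fair. Then all visited pairs have equal labels, a contradiction. So all consistent plays avoid $B$. Each of them visits $F'$ infinitely often if it visits $F$ infinitely often, and is therefore won by player 2.

2. *($S\subseteq\ \preceq_{\mathsf{fairalt}}$.)* From a pair in $S$, player 2 follows a memoryless winning strategy until a pair with different labels occurs. That pair is winning, so it is not in $B$, and its first state is not live. She then forces an unfair run of $K$. Consequently, if the run of $K$ is fair, no such pair occurs and all visited pairs lie in $S$. In that case priority 0 or 1 occurs infinitely often. As player 2 wins, priority 0 occurs infinitely often, and the run of $K'$ is fair. Thus $S$ is a fair alternating simulation. ∎

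We now solve $G(B)$ for an arbitrary $B$. Fix an integer $\sigma\ge N/n$, and let $M$ be the least power of two greater than $3nn'$. Then $nn'+2\le M\le 6nn'$.

**Blocks.** The *height* $h(\ell)$ of a positive integer $\ell$ is the largest $h$ such that $2^h$ divides $\ell$. For $1\le\ell<M$, the *block* of $\ell$ is
$$I(\ell)=\{j\in\mathbb Z:|j-\ell|<2^{h(\ell)}\}\subseteq\{1,\dots,M-1\}.$$
It has $2^{h(\ell)+1}-1$ elements, and all of them except $\ell$ have height less than $h(\ell)$. The two integers adjacent to it are multiples of $2^{h(\ell)+1}$.

Between two numbers of equal height lies one of greater height. So every non-empty integer interval $J\subseteq\{1,\dots,M-1\}$ has a unique element $\mathsf{peak}(J)$ of greatest height. For every block $I$,
$$\mathsf{peak}(J)\in I\quad\Longrightarrow\quad J\subseteq I. \tag{2}$$
Indeed, otherwise $J$ would contain an integer adjacent to $I$, and that integer would be higher than the peak. In particular, $J\subseteq I(\mathsf{peak}(J))$.

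**Stars.** Every edge $e\notin E_0$ has exactly one end that belongs to player 2. Call it the *lower end* $\mathsf{lo}(e)$, and call the other end the *upper end* $\mathsf{hi}(e)$. The upper end is the tail in $E_1\cup E_3$ and the head in $E_2\cup E_4$.

A *star* consists of all edges of one class $E_i$, $1\le i\le4$, with a given upper end. The edges of a star have distinct lower ends, and there are at most $2|V|$ stars. We set $c(D)=1$ for a star $D\subseteq E_3$, and $c(D)=\sigma$ for all other stars.

**Lemma 1.** *The game $G(B)$ has a progress measure $\rho^*$ with the following properties.*

1. *$\rho^*(t)<M$ exactly when $t\in\mathsf{Win}$.*
2. *$\rho^*(\mathsf{lo}(e))\le\rho^*(\mathsf{hi}(e))$ for all $e\notin E_0$.*
3. *For every star $D$ and block $I$, at most $c(D)\,|I|$ edges $e\in D$ have $\rho^*(\mathsf{lo}(e))\in I$.*

*Proof.* Let $\mu$ be the least progress measure. By Theorem 2 it has property 1. At a $v$- or $z$-vertex it equals the maximum over the successors, and at a $u$- or $y$-vertex it equals the minimum. Hence $\mu$ has property 2, and each of its values is attained at a pair vertex.

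Let $\mu_1<\dots<\mu_k$ be its values below $M$. Suppose that $\mu_i$ is attained at $p_i\ge1$ pair vertices and at $q_i$ vertices of player 2. Put $g_i=p_i+\lfloor q_i/\sigma\rfloor$. Player 2 has $2Nn'$ vertices, so
$$p_i\le g_i,\qquad q_i\le\sigma g_i,\qquad \sum_i g_i\le nn'+2Nn'/\sigma\le3nn'<M.$$
Lay out consecutive intervals $J_1,\dots,J_k$ with $|J_i|=g_i$, starting at 1. Obtain $\rho^*$ from $\mu$ by replacing each value $\mu_i$ with $\mathsf{peak}(J_i)$ and keeping the value $M$.

This replacement is strictly increasing. The conditions on a progress measure depend only on the order of its values and on which values equal $M$. So $\rho^*$ is a progress measure with properties 1 and 2.

Let $I$ be a block. By (2), the intervals $J_i$ with peak in $I$ are contained in $I$, so their lengths sum to at most $|I|$. Hence $\rho^*$ maps at most $|I|$ pair vertices, and at most $\sigma|I|$ vertices of player 2, into $I$. The second bound proves property 3 for the stars outside $E_3$.

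For the star in $E_3$ with upper end $z(T,T')$, the lower ends are the vertices $y(T,r')$ with $r'\in T'$. Each has the same value as a pair vertex $x(r,r')$ with $r\in T$. Different states $r'$ give different pair vertices, so the first bound applies. ∎

Property 3 yields a new way to raise a lower bound on $\rho^*$. If too many lower ends of a star have reached a block, then the upper end must lie beyond that block. The algorithm below uses this fact without computing $\rho^*$. To *raise $t$ to $\ell$* means to set $\rho(t)\gets\max(\rho(t),\ell)$.

> **Algorithm 1.** *Input:* $G(B)$ and $\sigma$. *Output:* $\mathsf{Win}$.
>
> Set $\rho(t)\gets1$ for all vertices, $\mathsf{mark}(e)\gets1$ for all $e\notin E_0$, and $\mathsf{count}(D,\ell)\gets0$ for all stars $D$ and all $1\le\ell<M$. Apply the following rules while one is applicable.
>
> **Rule 1.** If a pair vertex $t$ with successor $s$ has $\rho(t)<f_t(\rho(s))$, raise $t$ to $f_t(\rho(s))$.
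>
> **Rule 2.** If an edge $e$ of a star $D$ has $\mathsf{mark}(e)<\rho(\mathsf{lo}(e))$, raise $\mathsf{hi}(e)$ to $\rho(\mathsf{lo}(e))$. If now $\rho(\mathsf{hi}(e))=M$, set $\mathsf{mark}(e)\gets M$. Otherwise:
>
> - let $\ell$ be the peak of the interval $[\rho(\mathsf{lo}(e)),\rho(\mathsf{hi}(e))]$;
> - set $\mathsf{mark}(e)\gets\ell$ and increment $\mathsf{count}(D,\ell)$;
> - if $\mathsf{count}(D,\ell)>c(D)\,|I(\ell)|$ (an *overflow*), raise $\mathsf{hi}(e)$ to $1+\max I(\ell)$.
>
> **Rule 3.** If a player 2 vertex $t$ has $\rho(s)>\rho(t)$ for all its successors $s$, increment $\rho(t)$.
>
> Return $\{t:\rho(t)<M\}$.

**Lemma 2.** *Algorithm 1 terminates and returns $\mathsf{Win}$.*

*Proof.* Rules 1 and 3 increase a value. Rule 2 strictly increases $\mathsf{mark}(e)$, because the new mark is at least $\rho(\mathsf{lo}(e))$. Values and marks never exceed $M$, so the algorithm terminates. The rules also maintain
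$$\mathsf{mark}(e)\le\rho(\mathsf{hi}(e)). \tag{3}$$

We claim that $\rho\le\rho^*$ at all times. This holds initially. Rules 1 and 3 preserve it because $\rho^*$ is a progress measure. The first raise in Rule 2 preserves it by property 2 of Lemma 1.

Consider an overflow of $\mathsf{count}(D,\ell)$, and let $t$ be the upper end of $D$. Marks strictly increase, so more than $c(D)|I(\ell)|$ distinct edges of $D$ have received the mark $\ell$ through Rule 2. When such an edge $e$ received it, $\rho(\mathsf{lo}(e))$ lay in $I(\ell)$ by (2). Therefore
$$\min I(\ell)\le\rho^*(\mathsf{lo}(e))\le\rho^*(t).$$
If $\rho^*(t)\le\max I(\ell)$, then all these edges have $\rho^*(\mathsf{lo}(e))\in I(\ell)$, contrary to property 3. Hence $\rho^*(t)\ge1+\max I(\ell)$, which proves the claim.

At termination Rule 2 is inapplicable, so (3) gives $\rho(\mathsf{lo}(e))\le\rho(\mathsf{hi}(e))$ for all $e\notin E_0$. This includes the progress conditions at the $v$- and $z$-vertices. The conditions at the other vertices hold because Rules 1 and 3 are inapplicable. So $\rho$ is a progress measure, and the output is contained in $\mathsf{Win}$. Conversely, every $t\in\mathsf{Win}$ has $\rho(t)\le\rho^*(t)<M$. ∎

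**Lemma 3.** *Given the successor sets, one can build $G(B)$ and run Algorithm 1 in time $O(M(|V|+\Phi))$, where*
$$\Phi=\sum_{\text{stars }D}c(D)\log\Bigl(1+\frac{|D|}{c(D)}\Bigr).$$

*Proof.* We count the marks that are assigned, and then describe the implementation.

*Number of marks.* Fix a star $D$, and let $d=|D|$ and $c=c(D)$. By (2), Rule 2 assigns a mark $\ell<M$ only while the value of the upper end lies in $I(\ell)$. After an overflow of $\mathsf{count}(D,\ell)$, that value has left $I(\ell)$ for good. So within $D$, Rule 2 assigns the mark $\ell$ at most
$$\min(d,\ c|I(\ell)|+1)\le\min(d,\ c\,2^{h(\ell)+1})$$
times. For $0\le h<\log M$ there are $M/2^{h+1}$ numbers $\ell<M$ of height $h$. Including the initial marks and the marks $M$, the total for $D$ is at most
$$2d+M\sum_{h\ge0}\min\bigl(d/2^{h+1},\,c\bigr).$$
The sum over $h$ is at most $d$ if $d\le c$, and at most $c\log(d/c)+2c$ otherwise. In both cases it is $O(c\log(1+d/c))$.

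Stars in $E_2\cup E_3$ have $d\le n'$, and stars in $E_1\cup E_4$ have $d\le N\le\sigma n$. Thus $d\le Mc$, and so $d\le M\min(d,c)\le Mc\log(1+d/c)$. Altogether $O(M\Phi)$ marks are assigned. In particular, $|E|=O(|V|+M\Phi)$.

*Rules 1 and 2.* We raise values in unit steps, of which there are at most $M|V|$. A unit step at $s$ schedules a test of Rule 1 at the pair vertex whose successor is $s$, if there is one. Initially all pair vertices are scheduled.

An edge $e$ with $\rho(\mathsf{lo}(e))\le\mathsf{mark}(e)<M$ is kept in a list $\Lambda(\mathsf{lo}(e),\mathsf{mark}(e))$. When $\rho(t)$ steps from $\ell$ to $\ell+1$, we move $\Lambda(t,\ell)$ to an *edge queue*. This queue therefore holds exactly the edges to which Rule 2 applies.

The peak of $[i,j]$ is obtained from $j$ by clearing all bits below the highest bit in which $i-1$ and $j$ differ. With a table of size $M$, peaks and heights take constant time. All lists and counters are initialized in time $O(M|V|)$.

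*Rule 3.* A player 2 vertex $t$ is never an upper end, so only Rule 3 changes its value. We schedule $t$ initially and after each change that leaves $\rho(t)<M$. We serve it only when the edge queue is empty. By (3), every edge $e=(t,s)$ then satisfies
$$\rho(t)\le\mathsf{mark}(e)\le\rho(s).$$
So a successor that prevents Rule 3 must be reached by an edge in $\Lambda(t,\rho(t))$. That list does not change again until $\rho(t)$ increases.

We move a pointer along the list until it finds an edge $(t,s)$ with $\rho(s)=\rho(t)$. We then register $t$ at $s$. The next unit step at $s$ removes the registration and schedules $t$, whose scan resumes at the following edge. If the pointer runs off the list, we apply Rule 3. Values never decrease, so no passed edge needs to be reconsidered at the same value of $t$. Hence these scans cost $O(1)$ per assigned mark and per unit step. ∎

**Theorem 3.** *For two ATSs with Büchi fairness, $\preceq_{\mathsf{fairalt}}$ can be computed deterministically in time*
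$$O\Bigl(m+m'+(nn')^2\,a\,\bigl(a'\log(1+b')+\log(1+b)\bigr)\Bigr).$$
*For two turn-based systems, and in particular for two TSs, it can be computed in time $O\bigl((nn')^2\log(|R|/n+|R'|/n')\bigr)$.*

*Proof.* Compute the successor sets in time $O(m+m')$, and take $\sigma=a$. Then $|V|=O(nn'aa')$. The edge classes contribute to $\Phi$ as follows. For the first two we use $c\log(1+d/c)=O(d)$.

- $E_1$ has at most $nn'a$ edges and contributes $O(nn'a)$.
- $E_2$ has at most $Nn'a'\le nn'aa'$ edges and contributes $O(nn'aa')$.
- $E_3$ has $NN'\le nn'aa'$ stars, each with $c(D)=1$ and at most $b'$ edges. It contributes at most $nn'aa'\log(1+b')$.
- $E_4$ has at most $nn'$ stars and at most $Nn'b\le nn'ab$ edges. By concavity it contributes at most $nn'a\log(1+b)$.

Since $M\le6nn'$, Lemmas 2 and 3 solve any game $G(B)$ within the stated bound.

We use this twice. First replace $K'$ by a system with one state, one action per agent and $F'=\emptyset$, and take $B=\emptyset$. A state of $K$ is live exactly when its pair vertex is losing for player 2. This determines the set $B$ of Proposition 1. Solving $G(B)$ for $K$ and $K'$ then gives $\preceq_{\mathsf{fairalt}}$.

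The calculation for turn-based systems is in the appendix. ∎

*Remark 1.* Suppose that both systems have the same parameters and $a\le b\le n$. Then the time is $O(n^3m\log(1+b))$, which is nearly linear in the size of the transition function. For $a=b$ the baseline is $O(n^{2.5}m^{1.5})$, and Theorem 1 gives $O(n^{1.5}m^{2.5})$.

## 4 Alternating Simulation

Both algorithms in this section maintain a queue of *condemned* pairs, which are known to lie outside $\preceq_{\mathsf{altsim}}$. At the start these are the pairs with different labels. Processing a condemned pair may violate (1) for other pairs, and those are then condemned. No pair enters the queue twice. The algorithms differ in how they detect the violations.

### 4.1 Improved Algorithm Through Matrix Multiplication

In this subsection $n\ge2$ and $a$ are upper bounds for both systems. Fix a constant $2<\omega<3$ such that two $s\times s$ matrices with entries in $\{0,1\}$ can be multiplied over the integers in time $O(s^\omega)$. By [2] we may take $\omega=2.372$.

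Let $S$ be the set of pairs that have not been processed. We define two $0/1$ matrices:

- $C[T,r']=1$ if no $r\in T$ has $(r,r')\in S$, for $T\in\mathsf{Succ}(K)$ and $r'\in W'$;
- $H[r',T']=1$ if $r'\in T'$, for $r'\in W'$ and $T'\in\mathsf{Succ}(K')$.

Say that $T'$ *answers* $T$ if $(CH)[T,T']=0$. Condition (1) says that every $T\in\mathsf{Succ}(w)$ is answered by some $T'\in\mathsf{Succ}(w')$.

The matrix $C$ has up to $n^2a$ entries, but they change in only $n^2$ steps, each confined to one column. This allows us to batch the changes.

**Lemma 4.** *Let $H$ be a fixed $0/1$ matrix of size at most $n\times na$. Let $C$ be an initially zero matrix of compatible size, at most $na\times n$. In each of at most $n^2$ steps, a list of entries in one column of $C$ changes from 0 to 1. Let $1\le\Delta\le n$ be an integer, and put $\theta=\min(1,a/\Delta)$. The steps can be processed online in total time*
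$$O\bigl(n^{\omega+1}a^2\,\theta^{\omega-3}\Delta^{-1}\log n\bigr),$$
*so that between steps any entry of $CH$ can be computed in time $O(\Delta\log n)$.*

*Proof.* We keep a decomposition $C=C_{\rm old}+C_{\rm new}$ and store $Q=C_{\rm old}H$ explicitly. New ones go to $C_{\rm new}$. We call the ones of $C_{\rm new}$ *pending*, and each row lists its pending ones in order of creation. An entry of $CH$ is the entry of $Q$ plus one entry of $H$ for each pending one in the row.

For $k$ a power of two, an *epoch of length $k$* consists of the steps $(j-1)k+1,\dots,jk$ for some $j\ge1$. A row is *heavy* in an epoch if it receives at least $\Delta$ ones during that epoch. When an epoch ends, we move to $C_{\rm old}$ all pending ones that it created in its heavy rows. We update $Q$ by one matrix product.

*Queries.* The binary expansion of $t$ partitions the first $t$ steps into $O(\log n)$ completed epochs. Each of them has left fewer than $\Delta$ pending ones in any row. This gives the query time.

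*Updates.* Fix a length $k$. A step adds at most one entry to a row, so heavy rows exist only if $k\ge\Delta$, which we now assume. An epoch touches at most $d=\min(k,n)$ columns. If it has $q$ heavy rows, we multiply matrices of sizes at most $q\times d$ and $d\times na$.

Put $s=\lceil d\theta\rceil$. Since $d\ge\Delta$, we have $d\theta\ge1$. Hence $d\theta\le s\le\min(d,2d\theta)$. Cutting the matrices into $s\times s$ tiles computes the product in time
$$O\bigl(\lceil q/s\rceil\lceil d/s\rceil\lceil na/s\rceil s^\omega\bigr)=O\bigl((q+s)\,d\,na\,s^{\omega-3}\bigr).$$

At most $n^2a$ ones are ever created. So over the epochs of length $k$, the numbers $q$ sum to at most $n^2a/\Delta$. There are at most $n^2/k$ such epochs, and $s\le2ka/\Delta$. So the numbers $q+s$ sum to at most $3n^2a/\Delta$. Moreover,
$$d\,s^{\omega-3}\le d^{\omega-2}\theta^{\omega-3}\le n^{\omega-2}\theta^{\omega-3}.$$
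The products for length $k$ therefore cost $O(n^{\omega+1}a^2\theta^{\omega-3}/\Delta)$ in total.

We find the heavy rows by scanning the ones created in each epoch, which costs $O(n^2a)$ per length. The ones to be moved form a suffix of the list of their row. Initializing $Q$ costs $O(n^2a^2)$. These costs are dominated by the bound above, and there are $O(\log n)$ lengths. ∎

The algorithm keeps a counter for each $(T,r')$, initially $|T|$. For each $(T,w')$ it keeps a pointer into the list $\mathsf{Succ}(w')$, initially at the first element.

> **Algorithm 2.** *Input:* $K$ and $K'$. *Output:* $\preceq_{\mathsf{altsim}}$.
>
> Set $S\gets W\times W'$ and condemn all pairs with different labels. While the queue is non-empty, take a pair $(r,r')$ from it and do the following.
>
> 1. Remove $(r,r')$ from $S$. Decrement the counter of $(T,r')$ for every $T\ni r$. Let $Z$ consist of the sets $T$ whose counter has just become zero.
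> 2. Set $C[T,r']\gets1$ for all $T\in Z$, as one step of Lemma 4.
> 3. For every $T\in Z$ and $w'\in W'$, test whether the pointer of $(T,w')$ is at a set that contains $r'$. If so, advance it, querying $CH$, to the next set that answers $T$. If it runs off the list, condemn all pairs $(w,w')$ with $T\in\mathsf{Succ}(w)$.
>
> Return $S$.

**Theorem 4.** *Let $\gamma=(3-\omega)/(\omega-1)$. For two ATSs with at most $n$ states and at most $a$ actions of Agent 1 each, $\preceq_{\mathsf{altsim}}$ can be computed deterministically in time*
$$O\Bigl(m+m'+\bigl(n^{(3+\omega)/2}a^2+n^3a^{2-\gamma}\bigr)\log n\Bigr).$$

*Proof.* *Correctness.* Initially every $T'$ answers every $T$. When $(r,r')$ is processed, a set $T'$ that answered $T$ ceases to do so exactly if $T\in Z$ and $r'\in T'$. It never answers $T$ again. So after each iteration, the pointer of $(T,w')$ is at the first set of $\mathsf{Succ}(w')$ that answers $T$, or off the list if there is none.

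Thus a pair with equal labels is condemned exactly when it violates (1) for the current $S$. Condition (1) is monotone in $S$, so by induction no pair of $\preceq_{\mathsf{altsim}}$ is condemned. At the end $S$ contains no condemned pair, so it is an alternating simulation. Hence $S$ equals $\preceq_{\mathsf{altsim}}$.

*Time.* Each triple $(T,r,r')$ causes at most one decrement, and each triple $(T,r',w')$ causes at most one test in Step 3. These cost $O(n^3a)$. Condemning pairs costs $O(n^2a)$. There are at most $n^2a$ pointers, and each advances at most $a$ times. So there are at most $n^2a^2$ queries.

Choose
$$\Delta=\bigl\lceil\max\bigl(n^{(\omega-1)/2},\ na^{-\gamma}\bigr)\bigr\rceil\le n.$$
We claim that $n^{\omega-1}\theta^{\omega-3}\le\Delta^2$. If $\Delta\le a$, then $\theta=1$, and the claim follows from $\Delta\ge n^{(\omega-1)/2}$. If $\Delta>a$, the claim reads $n^{\omega-1}a^{\omega-3}\le\Delta^{\omega-1}$, which follows from $\Delta\ge na^{-\gamma}$.

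By Lemma 4, updates and queries together therefore cost $O(n^2a^2\Delta\log n)$. Since $\gamma<1$, we have $\Delta\ge n/a$, so this also covers the term $O(n^3a)$. The successor sets take time $O(m+m')$. ∎

*Remark 2.* The value $\omega=2.372$ gives the exponents stated in the introduction. With the bound $9/4$ on the matrix multiplication exponent from the recent preprint [19], the exponents $2.686$ and $1.543$ become $2.625+\varepsilon$ and $1.4+\varepsilon$, for every $\varepsilon>0$. Theorem 4 gives no improvement for TSs.

### 4.2 Iterative Algorithm in Linear Space

The algorithms of Theorem 1 store information for each pair of successor sets. We recompute this information when it is needed. The next lemma bounds the cost of doing so.

**Lemma 5.** *Insert distinct points of $\{1,\dots,k\}$ one at a time. Charge each point after the first its distance to the nearest earlier point. Then the total charge is $O(k\log(2k))$.*

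*Proof.* The first point and the points with charge at least $j$ are pairwise at distance at least $j$. So at most $k/j$ points have charge at least $j$. Sum over $j=1,\dots,k$. ∎

**Formula trees.** Treat each unavailable action as a copy of an available one. This does not change the successor sets. Condition (1) for $(w,w')$ becomes
$$\bigwedge_{\alpha\in A_1}\ \bigvee_{\alpha'\in A_1'}\ \bigwedge_{\beta'\in A_2'}\ \bigvee_{\beta\in A_2}\ \bigl[(\delta(w,\alpha,\beta),\delta'(w',\alpha',\beta'))\in S\bigr].$$
This is a tree of depth four in which every leaf tests one pair. The trees of all pairs have $mm'$ leaves in total, and we never store them. A leaf is named by two triples, $(w,\alpha,\beta)$ and $(w',\alpha',\beta')$. For each state we store the sorted list of triples that lead to it. So we can enumerate the leaves that test a given pair in lexicographic order.

**The algorithm.** Initially all leaves and gates are true. We process a condemned pair by turning its leaves false, one at a time in lexicographic order. The value of a leaf is implicit. It is false exactly if its pair has been completely processed, or if it tests the current pair and does not come after the current leaf. Hence any subtree can be evaluated with $O(1)$ extra words, in time proportional to its number of leaves.

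After a leaf turns false, we climb its tree. Suppose that a child of a gate has just turned false. No other child has changed at this moment. An OR gate has just turned false exactly if no other child is true. An AND gate has just turned false exactly if no other child is false.

We search for such a sibling (a true one at an OR gate, a false one at an AND gate). We evaluate the siblings in order of increasing distance from the changed child, looking to both sides. If we find one, the climb stops. Otherwise it continues at the parent. When a root turns false, we condemn its pair. When the queue is empty, we return the pairs that were never condemned.

**Theorem 5.** *For two ATSs, $\preceq_{\mathsf{altsim}}$ can be computed deterministically in time $O(mm'\log(2aa'bb'))$ and space $O(nn'+m+m')$.*

*Proof.* *Correctness.* Only leaves of condemned pairs turn false, and the formulas are monotone. By induction, no pair of $\preceq_{\mathsf{altsim}}$ is condemned. At the end the true leaves are exactly those that test returned pairs, and every returned pair has equal labels and a true root. So the output is an alternating simulation, and it equals $\preceq_{\mathsf{altsim}}$.

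*Space.* We store the two systems, the lists of triples, the status of each pair, the queue and $O(1)$ indices.

*Time.* Consider a gate with $k$ children and $\lambda$ leaves below it. Evaluating one child costs $O(\lambda/k)$, and each child turns false at most once. At most one search at this gate fails, and it evaluates fewer than $k$ children. A search that succeeds at distance $j$ evaluates at most $2j$ children.

For an AND gate, apply Lemma 5 to the children in the order in which they turn false. For an OR gate, first insert the children that stay true, and then the others in the reverse of the order in which they turn false. In both cases the distance of a successful search is the charge of the child that started it.

So the gate costs $O(\lambda\log(2k))$ in total. On each of the four levels, the numbers $\lambda$ sum to $mm'$ over all trees. ∎

*Remark 3.* Suppose that both systems have the same parameters and $b$ is bounded. Then the time and space bounds of Theorem 1 are both $O(m^2)$. Theorem 5 lowers the space to $O(n^2+m)$ at the cost of a logarithmic factor in time. For unbounded $b$, its time bound exceeds that of Theorem 1 by a further factor $b$.

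## 5 Conclusion

Fair alternating simulation with Büchi fairness can be computed with only a logarithmic dependence on the actions of the second agent, apart from reading the input. Alternating simulation can be computed in time polynomially below the worst-case size of its game when both agents have sufficiently many actions. A different algorithm computes it in nearly quadratic time and in space linear in the input and output.

We do not improve the $O(n^4)$ bound for fair simulation on systems of bounded degree. We also leave open whether the factor $aa'$ in Theorem 3 must be multiplied by the full $(nn')^2$.

## Appendix: Turn-Based Systems

We prove the second bound of Theorem 3. In a turn-based system, every successor set is a singleton or the set of all $R$-successors of some state. Hence $N\le2n$ and $N'\le2n'$. We may take $\sigma=2$, and $G(B)$ has $O(nn')$ vertices and $O(nn')$ stars.

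We also have
$$\sum_{w\in W}\ \sum_{T\in\mathsf{Succ}(w)}|T|=|R|,$$
and likewise for $K'$. So the successor sets can be computed in time $O(|R|+|R'|)$, and
$$|E_1|,|E_4|\le n'|R|,\qquad |E_2|,|E_3|\le2n|R'|.$$

Every star has $1\le c(D)\le2$. Since $|R|\ge n$ and $|R'|\ge n'$, concavity of the logarithm gives
$$\Phi=O\bigl(nn'\log(|R|/n+|R'|/n')\bigr).$$
Lemma 3 now yields the stated time. The game that finds the live states is the special case $n'=|R'|=1$, so it is solved within the same bound. ∎
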